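# Higher order controls without mass lumping: the limit problem and the orders of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control constrained elliptic problem on a convex polygon or polyhedron, with desired state in $H^2$, is discretized by a symmetric Lagrange element. The bounds are imposed in the nodes and the mass matrix is not lumped. We identify the limit of the discrete solutions. It solves a control problem whose cost is computed on one reference cell, and it is the same for all shape regular meshes. On quasi-uniform meshes the states converge to it with order $h^2$, without any assumption on the active set. Three cases arise from the integrals of the basis functions. If one integral is negative, the limit is infeasible unless the bounds are redundant; quadratic tetrahedra replace the bounds by wider ones and an explicit penalty. If the smallest integral is zero, the limit is correct, but under a nondegeneracy condition on mesh and solution no refinement at the kinks improves the orders $h$ for the control and $h^2$ for the state. If all integrals are positive, the states attain the higher orders known for the lumped scheme, provided that the solution is sufficiently regular and the mesh is graded towards the kinks.

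**Key words.** optimal control, control constraint, higher order finite elements, consistent mass matrix, homogenization, a priori error estimates.

**AMS Subject Classifications.** 49M25, 49J45, 65N15, 65N30

## 1 Introduction

Low order discretizations of control constrained problems are well understood. Piecewise constant controls converge with order $h$, see Falk [1973]. Under an assumption on the active set, piecewise linear controls give $h^{3/2}$, see Rösch [2006], and postprocessing gives $h^2$, see Meyer and Rösch [2004]. Hinze [2005] avoids discretizing the control altogether.

With higher order elements it is natural to impose the bounds in the Lagrange nodes only. Rösch and Wachsmuth [2016] state this scheme as their problem $(\mathbf P_h')$. They set it aside because its projection formula is nonlocal, and they prove orders up to $h^4$ for a mass lumped version on meshes refined at the kinks of the control. This leaves a question: *what does the scheme compute without lumping, and how fast?*

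The closest result is due to Wachsmuth and Wachsmuth [2016]. They show that weak limits of nodally feasible controls are feasible if the basis functions have nonnegative integrals, and they give an example with an infeasible limit otherwise. We know of no description of the limit for general data, and of no convergence orders for the higher order scheme. Bounds on coefficients are also used by Barrenechea et al. [2023] and Kirby and Shapero [2023]. There the solution of the differential equation satisfies the bounds by itself, whereas the effects below come from a nonzero multiplier.

We answer the question for the model problem
$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{s.t.}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega,\\
\text{and}\quad&u_a\le u\le u_b\ \text{ in }\Omega.
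\end{aligned}\tag{P}
$$
Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope, $\alpha>0$, $y_d\in H^2(\Omega)$, and $u_a<u_b$ are real numbers.

Theorem 5.1 identifies the limit and gives the order $h^2$ for the states on quasi-uniform meshes. Theorem 5.3 gives higher orders on graded meshes for regular solutions and basis functions with positive integrals. Theorem 6.2 gives lower bounds when an integral vanishes. In particular, for quadratic triangles there are problems and meshes for which lumping raises the order of the state from at most two to three.

## 2 Motivation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The solution operator $S$ of the state equation is self-adjoint on $L^2(\Omega)$ and bounded into $H^2(\Omega)$, see [Grisvard, 1985, Theorem 3.2.1.3]. The solution of (P) is characterized by
$$
\bar u=\operatorname{Proj}_{[u_a,u_b]}(\bar p/\alpha),\qquad \bar y=S\bar u,\qquad\bar p=S(y_d-\bar y).
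$$

The discretization is subject to the following requirements.

- The meshes are conforming, shape regular simplicial partitions of $\Omega$, with $h_T=\operatorname{diam}T$ and $h=\max_Th_T\le1$.
- On the reference simplex $\hat T$ we have a polynomial space $\mathcal P\supset P_1$, unisolvent nodes $\hat x_j\in\hat T$ and the nodal basis $\hat\phi_j$. The assembled basis functions $\phi_i$, with nodes $x_i$, are continuous.
- The element is *symmetric*: $\mathcal P$ and the set of nodes are invariant under permutations of the barycentric coordinates $\beta_0,\dots,\beta_d$.

This covers the standard elements $P_k$ and the enriched cubic element of Cohen et al. [2001]. We denote the mean over $\hat T$ by $\langle\cdot\rangle$ and call $\omega_j=\langle\hat\phi_j\rangle$ the *weights*. Up to their order, the barycentric coordinates of $x_i$ are the same in all cells containing it. Hence every permutation invariant quantity attached to the reference nodes, such as the weight, is also defined for the global nodes.

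Let $V_h$ be the span of the $\phi_i$, let $I_h$ be the nodal interpolation, and let $S_h$ be the Galerkin approximation of $S$. We abbreviate $v_i=v(x_i)$. The patch $\Omega_i$ is the union of the closed cells containing $x_i$, and $m_i=|\Omega_i|$. We will use the standard facts
$$
\|v_h\|^2\sim\sum_im_iv_h(x_i)^2\quad(v_h\in V_h),\qquad
\|(S-S_h)u\|\le ch\inf_{v_h\in V_h}\|Su-v_h\|_{H^1}\le ch^2\|u\|,\tag{1}
$$
see Brenner and Scott [2008]. Generic constants $c>0$ may depend on the data, the element and the constants in the hypotheses, but not otherwise on the mesh.

With $K_h=\{v_h\in V_h: u_a\le v_h(x_i)\le u_b\ \forall i\}$, the scheme without lumping reads
$$
\text{Minimize}\quad\tfrac12\|S_hu_h-I_hy_d\|^2+\tfrac\alpha2\|u_h\|^2\quad\text{s.t.}\quad u_h\in K_h.\tag{$\mathbf P_h'$}
$$
Its unique solution satisfies
$$
\bar u_h=\Pi_h(\bar p_h/\alpha),\qquad\bar y_h=S_h\bar u_h,\qquad\bar p_h=S_h(I_hy_d-\bar y_h),
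$$
where $\Pi_h$ is the $L^2$-projection onto $K_h$. Let $N$ be the normal cone of $[u_a,u_b]$, so that $N(u_a)=(-\infty,0]$, $N(u_b)=[0,\infty)$ and $N(v)=\{0\}$ in between. A function $v_h\in K_h$ equals $\Pi_hf$ if and only if
$$
\nu_i:=m_i^{-1}(f-v_h,\phi_i)\in N(v_h(x_i))\qquad\forall i.\tag{2}
$$

Our starting point is that $\Pi_h$, although nonlocal, can be evaluated on constants by looking at one cell. For $t\in\mathbb R$, let $U(t)$ be the $L^2(\hat T)$-projection of the constant $t$ onto
$$
\hat K=\{v\in\mathcal P:u_a\le v(\hat x_j)\le u_b\ \forall j\}.
$$
Its nodal values $U_j(t)$ are characterized by
$$
\mu_j(t):=\langle(t-U(t))\hat\phi_j\rangle\in N(U_j(t))\qquad\forall j.\tag{3}
$$
By uniqueness, $U(t)$ is permutation invariant. Its copies $U^T(t)$ on the cells of any mesh therefore fit together to a continuous function. This function satisfies (2) with $\nu_i=\mu_i(t)$, so it equals $\Pi_ht$. Its mean on every cell is
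$$
\Phi(t):=\langle U(t)\rangle .
$$
We will show that $\Phi$ takes the place of $\operatorname{Proj}_{[u_a,u_b]}$ in the limit. Cell problems are familiar from periodic homogenization, see Marcellini [1978]. Here the symmetry of the element replaces periodicity.

## 3 The limit problem and a basic error estimate

We first collect the properties of the cell problem.

**Lemma 3.1.**

(a) *The map $U$ is bounded and Lipschitz continuous. There is a finite set $B\supset\{u_a,u_b\}$ such that $U$ is affine on each component of $\mathbb R\setminus B$.*

(b) *We have $U(t)=t$ for $t\in[u_a,u_b]$. If all weights are nonnegative, then $U(t)=\Phi(t)=\operatorname{Proj}_{[u_a,u_b]}t$ for all $t$. Otherwise, $\Phi(t)>u_b$ for all $t>u_b$ and $\Phi(t)<u_a$ for all $t<u_a$.*

(c) *There is $c_0>0$ with the following property. If $t\notin B$, $v\in[u_a,u_b]$, $\nu\in N(v)$ and $|v-U_j(t)|+|\nu-\mu_j(t)|<c_0\operatorname{dist}(t,B)$, then*
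$$
U_j'(t)\,\nu=0,\qquad\mu_j'(t)\,(v-U_j(t))=0.
$$
*In particular, $U_j'(t)\mu_j(t)=0$ for $t\notin B$.*

*Proof.* (a) The set $\hat K$ is bounded and projections are nonexpansive. Prescribe for each $j$ one of the equations $U_j=u_a$, $U_j=u_b$, $\mu_j=0$. This linear system has a unique solution, which is affine in $t$. It is feasible and satisfies (3) on a closed, possibly empty, interval. These finitely many intervals cover $\mathbb R$.

(b) The first claim is clear. Let $t>u_b$. By (3), $U(t)=u_b$ holds if and only if $(t-u_b)\omega_j\ge0$ for all $j$. Testing the projection inequality with $u_b$ gives
$$
(t-u_b)(\Phi(t)-u_b)\ge\langle(U(t)-u_b)^2\rangle,
$$
which is positive if a weight is negative. The case $t<u_a$ is analogous.

(c) Let $c_0$ be the smallest nonzero value of the step functions $|U_j'|$ and $|\mu_j'|$, and let $I$ be the component containing $t$. If $U_j'\ne0$ on $I$, then $U_j(t)$ has distance at least $c_0\operatorname{dist}(t,B)$ from both bounds. Hence $u_a<v<u_b$ and $\nu=0$. If $\mu_j'\ne0$ on $I$, then $\mu_j$ has at most one zero in $I$. By continuity, $U_j$ equals one bound on all of $I$, say $u_b$. Then $\mu_j\ge0$ on $I$, so $\mu_j(t)\ge c_0\operatorname{dist}(t,B)$. It follows that $\nu>0$ and $v=u_b$. □

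We define $g(s)=\min\{\frac12\langle v^2\rangle:v\in\hat K,\ \langle v\rangle=s\}$, with $\min\emptyset=\infty$, and introduce the *limit problem*
$$
\text{Minimize}\quad\tfrac12\|Su-y_d\|^2+\alpha\int_\Omega g(u)\,\mathrm dx\quad\text{over }u\in L^2(\Omega).\tag{$\mathbf P^*$}
$$
The function $g$ is lower semicontinuous. Moreover, $g(s)-s^2/2$ is convex, since it arises by partial minimization of $\frac12\langle(v-\langle v\rangle)^2\rangle$. Thus $(\mathbf P^*)$ has a unique solution $u^*$. Minimizing $\langle(v-t)^2\rangle$ first for fixed $\langle v\rangle=s$ shows that $\Phi(t)$ is the minimizer of $g(s)-ts$. The optimality system of $(\mathbf P^*)$ is therefore
$$
u^*=\Phi(p^*/\alpha),\qquad y^*=Su^*,\qquad p^*=S(y_d-y^*).
$$
If all weights are nonnegative, then $(u^*,y^*,p^*)=(\bar u,\bar y,\bar p)$.

We set $\|v\|_{-2}=\sup\{(v,w):\|w\|_{H^2(\Omega)}\le1\}$ and collect the usual finite element errors in
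$$
\varepsilon_h=\|(S-S_h)u^*\|+\|(S-S_h)(y_d-y^*)\|+\|y_d-I_hy_d\|\le ch^2.
$$

**Theorem 3.2.** *With $v_h=\Pi_h(p^*/\alpha)$ we have*
$$
\|\bar u_h-v_h\|+\|\bar y_h-y^*\|+\|\bar p_h-p^*\|\le c\,\big(\varepsilon_h+\|v_h-u^*\|_{-2}+h^2\|v_h-u^*\|\big).\tag{4}
$$

*Proof.* Let $\tilde p_h=S_h(I_hy_d-S_hv_h)$. Adding the projection inequalities for $\bar u_h$ and $v_h$ yields
$$
\alpha\|\bar u_h-v_h\|^2\le(\bar p_h-p^*,\bar u_h-v_h)=-\|S_h(\bar u_h-v_h)\|^2+(\tilde p_h-p^*,\bar u_h-v_h).
$$
Hence $\alpha\|\bar u_h-v_h\|\le\|\tilde p_h-p^*\|$. Since $S_h$ has norm at most one, both $\|S_hv_h-y^*\|$ and $\|\tilde p_h-p^*\|$ are bounded by $\varepsilon_h+\|S_h(v_h-u^*)\|$. The left-hand side of (4) is therefore bounded by a multiple of this quantity. Finally, (1) and duality give $\|S_hv\|\le\|Sv\|+ch^2\|v\|\le c(\|v\|_{-2}+h^2\|v\|)$ for all $v\in L^2(\Omega)$. □

It remains to compare $\Pi_hf$ with $\Phi(f)$ for a fixed function $f$.

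## 4 Error estimates for the discrete projection

### 4.1 Stability

The following lemma bounds the error by the residual in (2). The exponential weights are borrowed from the analysis of the linear $L^2$-projection, cf. Douglas et al. [1975]. They remain usable here because the constraints act node by node.

**Lemma 4.1.** *Let $f\in L^2(\Omega)$ and $v_h=\Pi_hf$, with multipliers $\nu_i$ as in (2). Let $z_h\in K_h$ and $\lambda_i\in N(z_h(x_i))$, and put*
$$
r_i=m_i^{-1}(f-z_h,\phi_i)-\lambda_i,\qquad e=v_h-z_h,\qquad\xi_i=|e_i|+|\nu_i-\lambda_i|.
$$
*There is $\kappa>0$, depending only on the element, such that*
$$
\sum_i\theta_i^2m_i\xi_i^2\le c\sum_i\theta_i^2m_ir_i^2\tag{5}
$$
*holds for $\theta\equiv1$ and for $\theta(x)=\exp(-\kappa|x-x^*|/h)$, uniformly in $x^*\in\bar\Omega$.*

*Proof.* We have
$$
(e,\phi_i)=m_i\big(r_i-(\nu_i-\lambda_i)\big),\tag{6}
$$
and $(\nu_i-\lambda_i)e_i\ge0$ by the monotonicity of $N$. Multiplying (6) by $\theta_i^2e_i$ and summing gives
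$$
(e,I_h(\theta^2e))\le\sum_i\theta_i^2m_ir_ie_i.
$$
On a cell $T$ we have $\theta^2=\theta_T^2(1+O(\kappa))$ with $\theta_T=\max_T\theta$. For small $\kappa$, norm equivalence on $\hat T$ yields
$$
(e,I_h(\theta^2e))_T\ge(1-c\kappa)\,\theta_T^2\|e\|^2_{L^2(T)}\ge\tfrac12\theta_T^2\|e\|_{L^2(T)}^2.
$$
The Cauchy–Schwarz inequality now proves (5) with $e_i$ in place of $\xi_i$. By (6), $|\nu_i-\lambda_i|\le|r_i|+cm_i^{-1/2}\|e\|_{L^2(\Omega_i)}$, which gives the rest. □

### 4.2 A first order estimate

Let $f\in H^2(\Omega)$ and $o_i=o_i(f)=\max_{\Omega_i}|f-f_i|$. The embedding $H^2\subset C^{0,1/2}$ and a scaling argument give
$$
\max_io_i\le ch^{1/2}\|f\|_{H^2},\qquad\sum_im_io_i^2\le ch^2\|f\|_{H^2}^2.\tag{7}
$$
We will use Lemma 4.1 with
$$
z_h=\sum_iU_i(f_i)\,\phi_i,\qquad\lambda_i=\mu_i(f_i),\tag{8}
$$
which is admissible by (3).

We also need a consequence of symmetry. Let $F$ be a bounded, permutation invariant linear functional on $C(\hat T)$ with $F(1)=0$. The numbers $F(\beta_0),\dots,F(\beta_d)$ are equal and sum to zero, so $F$ vanishes on $P_1$. We identify functions on $T$ with their pullbacks to $\hat T$. The Bramble–Hilbert lemma then gives
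$$
|T|\,|F(w)|\le c\,\|F\|\,h^2|T|^{1/2}|w|_{H^2(T)}.\tag{9}
$$

**Lemma 4.2.** *For $f,w\in H^2(\Omega)$, every cell $T$ and every node $x_i\in T$, we have*
$$
\big|(f-z_h,\phi_i)_T-|T|\,\mu_i(f_i)\big|\le c\,|T|\,o_i,\tag{10}
$$
$$
|(z_h-\Phi(f),w)_T|\le c\,|T|\,o_i\|w\|_{L^\infty}+ch^2|T|^{1/2}|w|_{H^2(T)}.\tag{11}
$$
*Consequently, $|r_i|\le c\,o_i$ and*
$$
\|\Pi_hf-z_h\|+\|\Pi_hf-\Phi(f)\|_{-2}\le ch\,(1+\|f\|_{H^2}).
$$

*Proof.* Since $U$ is Lipschitz continuous,
$$
|z_h-U^T(f_i)|+|\Phi(f)-\Phi(f_i)|\le c\,o_i\quad\text{on }T.\tag{12}
$$
This implies (10). For (11) we apply, in addition, (9) to $F(w)=\langle(U(f_i)-\Phi(f_i))w\rangle$. The remaining claims follow by summation from (5) with $\theta\equiv1$ and (7). □

### 4.3 A second order estimate

In this subsection the meshes are quasi-uniform. We set
$$
G_l=\Big(\sum_i\mathrm e^{-2\kappa|x_i-x_l|/h}\,o_i^2\Big)^{1/2}.
$$
For the choice (8), Lemmas 4.1 and 4.2 and the definition of $G_l$ show
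$$
\xi_l\le c\,G_l,\qquad o_l\le G_l,\qquad G_i\le\mathrm e^\kappa G_l\ \text{ if }x_i,x_l\text{ share a cell}.\tag{13}
$$
The next lemma replaces the usual assumption on the measure of the kink region. Its last step is the argument behind Kato's inequality, cf. Kato [1972] and Savaré [1996].

**Lemma 4.3.** *For $f\in H^2(\Omega)$, $b\in\mathbb R$ and $\Lambda\ge1$ we have*
$$
\sum_{l:\ |f_l-b|\le\Lambda G_l}h^dG_l\le c(\Lambda)\,h^2\|f\|_{H^2}.
$$

*Proof.* We extend $f$ boundedly to a function in $H^2(\mathbb R^d)$ supported in a fixed ball. Let $D_{l,n}$ be the ball with center $x_l$ and radius $nh$. Let $\ell_l$ be a best uniform affine approximation of $f$ on $D_{l,1}$, and put $E_{l,n}=\|f-\ell_l\|_{L^\infty(D_{l,n})}$.

On $D_{l,n}$ there is an affine approximation with uniform error $\tau\le c(nh)^{2-d/2}|f|_{H^2(D_{l,n})}$. It differs from $\ell_l$ by at most $2\tau$ on $D_{l,1}$, and hence by at most $2n\tau$ on $D_{l,n}$. Thus $E_{l,n}\le3n\tau$. Each point lies in at most $cn^d$ of the balls $D_{l,n}$, so
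$$
\sum_lh^dE_{l,n}^2\le cn^6h^4\|f\|_{H^2}^2.
$$
Define $E_l^2=\sum_{n\ge1}n^d\mathrm e^{-2\kappa(n-1)}E_{l,n}^2$. We have $o_i\le h|\nabla\ell_l|+2E_{l,n}$ whenever $|x_i-x_l|\le(n-1)h$. Altogether,
$$
G_l\le c_1\,(h|\nabla\ell_l|+E_l),\qquad\sum_lh^dE_l\le ch^2\|f\|_{H^2}.\tag{14}
$$
This settles the nodes with $h|\nabla\ell_l|\le E_l$.

Let $\mathcal L$ be the set of the remaining nodes in the sum. For $l\in\mathcal L$ we have $G_l\le2c_1h|\nabla\ell_l|$ and
$$
|\ell_l(x_l)-b|\le E_l+\Lambda G_l\le Rh|\nabla\ell_l|,\qquad R:=\lceil1+2c_1\Lambda\rceil.
$$
So the hyperplane $\{\ell_l=b\}$ has distance at most $Rh$ from $x_l$. Choose $\zeta_l\in C_c^\infty(D_{l,R+2})$ with $0\le\zeta_l\le1$, $\zeta_l=1$ on $D_{l,R+1}$ and $|\Delta\zeta_l|\le ch^{-2}$. Then
$$
h^{d-1}|\nabla\ell_l|\le2|\nabla\ell_l|\int_{\{\ell_l=b\}}\zeta_l=\int_{\mathbb R^d}|\ell_l-b|\,\Delta\zeta_l\le\int_{\mathbb R^d}|f-b|\,\Delta\zeta_l+ch^{d-2}E_l.
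$$
The function $\zeta=\sum_{l\in\mathcal L}\zeta_l$ is bounded by $c(\Lambda)$. We multiply by $h^2$, sum over $\mathcal L$ and use (14). It then remains to show
$$
\int_{\mathbb R^d}|f-b|\,\Delta\zeta\le2\|\zeta\|_{L^\infty}\|\Delta f\|_{L^1(\mathbb R^d)}.
$$
For $\varphi(t)=((t-b)^2+\epsilon^2)^{1/2}$ we have $\Delta\varphi(f)=\varphi'(f)\Delta f+\varphi''(f)|\nabla f|^2$. The last term is nonnegative, and its integral equals $-\int\varphi'(f)\Delta f$. Since $|\varphi'|\le1$, we get $\|\Delta\varphi(f)\|_{L^1}\le2\|\Delta f\|_{L^1}$. Integrating by parts and letting $\epsilon\to0$ finishes the proof. □

**Theorem 4.4.** *On quasi-uniform meshes, every $f\in H^2(\Omega)$ satisfies*
$$
\|\Pi_hf-\Phi(f)\|_{-2}\le ch^2(1+\|f\|_{H^2}).
$$

*Proof.* We use the notation of Lemma 4.1 with the choice (8). Let $\|w\|_{H^2}\le1$, so that $\|w\|_{L^\infty}\le c$. By (13), we can fix $\Lambda\ge1$ with $\xi_i\le c_0\Lambda G_i$ for all $i$. We call a node *regular* if $\operatorname{dist}(f_i,B)>\Lambda G_i$, and *critical* otherwise. A cell is regular if all its nodes are regular. Let $\mathcal C$ be the set of all nodes of the other cells. Lemma 4.3, applied to each $b\in B$, and (13) give
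$$
\sum_{i\in\mathcal C}m_iG_i\le ch^2\|f\|_{H^2}.\tag{15}
$$

At a regular node, $f(\Omega_i)$ lies in one component of $\mathbb R\setminus B$, and Lemma 3.1(c) yields
$$
U_i'(f_i)\,\nu_i=0,\qquad U_i'(f_i)\,\mu_i(f_i)=0,\qquad\mu_i'(f_i)\,e_i=0.\tag{16}
$$
We use the test function
$$
q_h=\sum_{i\text{ regular}}U_i'(f_i)\,w_i\,\phi_i,
$$
which is uniformly bounded. By (2) and (16), $(f-v_h,q_h)=0$. Therefore
$$
(v_h-\Phi(f),w)=\sum_ie_i\,(\phi_i,w-q_h)+\sum_TR_T,\qquad R_T:=(z_h-\Phi(f),w)_T+(f-z_h,q_h)_T.
$$

*The sum over the nodes.* The nodes in $\mathcal C$ are covered by (13) and (15). For $i\notin\mathcal C$, the function $w-q_h$ equals $w_i(1-U'(f_i))+O(o_i(w))$ on each cell of $\Omega_i$. Differentiating the definition of $\mu_i$, we find
$$
(\phi_i,w-q_h)=m_i\,w_i\,\mu_i'(f_i)+O(m_io_i(w)).
$$
The first term disappears after multiplication by $e_i$, see (16). By (7) and Lemma 4.2, the remainders contribute at most $ch\|e\|\le ch^2(1+\|f\|_{H^2})$.

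*Cells that are not regular.* From (10), (11) and the second identity in (16) we get
$$
|R_T|\le c\,|T|\sum_{x_i\in T}o_i+ch^2|T|^{1/2}|w|_{H^2(T)}.
$$
By (15), the sum of these terms has the required size.

*Regular cells.* Here $f(T)$ lies in a component $I$ of $\mathbb R\setminus B$. On $I$ we have $U(t)=A+t\chi$ with permutation invariant $A,\chi\in\mathcal P$. By Lemma 3.1(c),
$$
\langle(t-A-t\chi)\chi\rangle=\sum_jU_j'(t)\mu_j(t)=0\qquad\forall t\in I.
$$
Hence $\langle A\chi\rangle=0$ and $\langle(1-\chi)\chi\rangle=0$. With the interpolation $\hat I$ on $\hat T$, we have $z_h=A+\hat I(\chi f)$, $q_h=\hat I(\chi w)$ and $\Phi(f)=\langle A\rangle+\langle\chi\rangle f$. Thus $R_T=|T|\,(F_1(w)+F_2(f,w))$, where
$$
\begin{aligned}
F_1(w)&=\big\langle(A-\langle A\rangle)\,w-A\,\hat I(\chi w)\big\rangle,\\
F_2(f,w)&=\big\langle(\hat I(\chi f)-\langle\chi\rangle f)\,w+(f-\hat I(\chi f))\,\hat I(\chi w)\big\rangle.
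\end{aligned}
$$
These forms are bounded on $C(\hat T)$, uniformly over the finitely many components, and they are permutation invariant. The two identities above say that $F_1(1)=F_2(1,1)=0$. So (9) applies to $F_1$, $F_2(1,\cdot)$ and $F_2(\cdot,1)$. For a node $x_i\in T$ we write
$$
F_2(f,w)=F_2(f-f_i,w-w_i)+f_iF_2(1,w)+w_iF_2(f,1)
$$
and obtain
$$
|R_T|\le c\,|T|\,o_i(f)\,o_i(w)+ch^2|T|^{1/2}\big((1+\|f\|_{L^\infty})|w|_{H^2(T)}+|f|_{H^2(T)}\big).
$$
Summation with (7) completes the proof. □

### 4.4 Nonnegative weights on graded meshes

Now let all weights be nonnegative, so that $\Phi=\operatorname{Proj}_{[u_a,u_b]}$. Let $Z^+$ and $Z^-$ be the sets of nodes of weight zero with $f>u_b$ on $\Omega_i$ and $f<u_a$ on $\Omega_i$, respectively. We define
$$
a_i=m_i^{-1}(f,\phi_i),\qquad\eta_h^2=\sum_{i\in Z^+}m_i\min\{a_i,0\}^2+\sum_{i\in Z^-}m_i\max\{a_i,0\}^2.\tag{17}
$$
If $\Pi_hf$ were equal to the bound on $\Omega_i$, its multiplier at such a node would be $a_i$. Thus $\eta_h$ collects the multipliers that would have the wrong sign.

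With $s=\min\{|f-u_a|,|f-u_b|\}$ we make two assumptions.

- **(A1)** The function $f$ has a Lipschitz constant $L$, and $|\{s\le t\}|\le ct$ for all $t>0$.
- **(A2)** There is $h_{\rm bad}\in[h^4,h]$ with $h_T\le\max\{h_{\rm bad},\gamma\min_Ts\}$ for all cells. Here $\gamma>0$ is fixed and sufficiently small in terms of $L$ and the element.

**Theorem 4.5.** *For nonnegative weights, (A1) and (A2) imply*
$$
\|\Pi_hf-\Phi(f)\|\le c\,\big(\eta_h+h_{\rm bad}^{3/2}+\|f-I_hf\|\big).
$$
*If all weights are positive, then $\eta_h=0$ and*
$$
\|\Pi_hf-\Phi(f)\|_{-2}\le c\,\big(h_{\rm bad}^2+\|f-I_hf\|\big).
$$

*Proof.* We call a cell *far* if $h_T\le\gamma\min_Ts$, and a node far if all cells of its patch are far. All other cells and nodes are *near*. On a near cell we have $h_T\le h_{\rm bad}$ and $s\le ch_{\rm bad}$. By shape regularity, $s\le ch_{\rm bad}$ also holds on the patches of near nodes. By (A1), these patches have total measure at most $ch_{\rm bad}$.

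Let $z_h=I_h\Phi(f)$. The difference $z_h-\Phi(f)$ equals $0$ or $I_hf-f$ on far cells, and it is $O(h_{\rm bad})$ on near cells. Hence it satisfies both asserted bounds. Moreover, $\|\Pi_hf-\Pi_hI_hf\|\le\|f-I_hf\|$. It remains to estimate $e=\Pi_hI_hf-z_h$. We apply Lemma 4.1 to $I_hf$ with the following multipliers.

- At a near node we take $\lambda_i=0$. Then $|r_i|\le ch_{\rm bad}$, because $|f-\Phi(f)|\le s$.
- At a far node with $u_a<f<u_b$ on $\Omega_i$ we take $\lambda_i=0$. Then $r_i=0$.
- At a far node with $f>u_b$ on $\Omega_i$ and $\omega_i>0$ we take
$$
\lambda_i=m_i^{-1}(I_hf-u_b,\phi_i)\ge(\omega_i-cL\gamma)\,s_i\ge\tfrac12\omega_is_i.
$$
Then $r_i=0$. The last inequality is the smallness condition on $\gamma$.
- At a far node in $Z^+$ we take $\lambda_i=\max\{a_i,0\}$. Then $r_i=\min\{a_i,0\}+m_i^{-1}(I_hf-f,\phi_i)$.

Far nodes with $f<u_a$ are treated symmetrically. Now (5) proves the first assertion.

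For positive weights the last case does not occur, and we obtain $\sum_im_i\xi_i^2\le ch_{\rm bad}^3$. Put $c_2=\frac12\min_j\omega_j$. Let $J$ consist of the near nodes, the nodes with $s_i\le h_{\rm bad}$, and the nodes with $\xi_i\ge c_2h_{\rm bad}$. By (A1) and Chebyshev's inequality, $\sum_{i\in J}m_i\le ch_{\rm bad}$. The same bound holds for the set $J'$ of nodes that share a cell with a node of $J$.

For $i\notin J$ we have $\xi_i<c_2s_i$. If $u_a<f_i<u_b$, the nodal value of $\Pi_hI_hf$ lies strictly between the bounds. Then $\nu_i=0$, and (6) gives $(e,\phi_i)=0$. Otherwise $\nu_i$ has the same strict sign as $\lambda_i$, so $e_i=0$. In this second case, $i\notin J'$ implies $e=0$ on all of $\Omega_i$. Hence $(e,\phi_i)=0$ for every $i\notin J'$. For $\|w\|_{H^2}\le1$ we conclude
$$
|(e,w)|\le\sum_{i\in J'}|w_i(e,\phi_i)|+\|e\|\,\|w-I_hw\|\le c\,(h_{\rm bad}^{1/2}+h^2)\,\|e\|\le ch_{\rm bad}^2.\qquad□
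$$

## 5 Error estimates for the optimal control problem

From now on $f=p^*/\alpha\in H^2(\Omega)$. We measure the oscillation of the cell solution by $\sigma(t)=\langle(U(t)-\Phi(t))^2\rangle^{1/2}$.

**Theorem 5.1.** *Let $z_h$ be given by (8). On shape regular meshes, $\bar u_h$ converges weakly in $L^2(\Omega)$ to the solution $u^*$ of $(\mathbf P^*)$ as $h\to0$, and*
$$
\|\bar y_h-y^*\|+\|\bar p_h-p^*\|+\|\bar u_h-z_h\|+\Big|\,\|\bar u_h-u^*\|-\|\sigma(f)\|\,\Big|\le ch.\tag{18}
$$
*On quasi-uniform meshes,*
$$
\|\bar y_h-y^*\|+\|\bar p_h-p^*\|+\|\Phi(\bar p_h/\alpha)-u^*\|\le ch^2.\tag{19}
$$

*Proof.* The sets $K_h$ are uniformly bounded in $L^2(\Omega)$. Theorem 3.2 and Lemma 4.2 therefore bound the first three terms of (18), as well as $\|\bar u_h-u^*\|_{-2}$, by $ch$. Weak convergence follows by density. By (12) and the Lipschitz continuity of $\sigma$, the norms of $z_h-u^*$ and $\sigma(f)$ in $L^2(T)$ differ by at most $c|T|^{1/2}o_i$ for $x_i\in T$. With (7), this bounds the last term of (18). Estimate (19) follows from Theorems 3.2 and 4.4. □

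**Corollary 5.2.** *Assume that a weight is negative and that the solution of the problem without bounds is infeasible for (P). Then $u^*$ violates the bounds on a nonempty open set, and $y^*\ne\bar y$. No sequence $\bar u_h$ with $h\to0$ converges strongly in $L^2(\Omega)$.*

*Proof.* If $u_a\le f\le u_b$ held everywhere, then $u^*=p^*/\alpha$ would be feasible and would solve the problem without bounds. So $f\notin[u_a,u_b]$ on a nonempty open set. There, $u^*=\Phi(f)\notin[u_a,u_b]$ by Lemma 3.1(b). Also $\sigma(f)>0$ there, because constants in $\hat K$ lie in $[u_a,u_b]$. The claims follow from the injectivity of $S$ and (18). □

Thus the failure found by Wachsmuth and Wachsmuth [2016] in an example occurs whenever the bounds matter. By (19), states computed on two quasi-uniform meshes of size at most $h$ still differ by $O(h^2)$. A comparison with a fine grid state does not reveal the failure.

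Theorems 3.2 and 4.5 directly give the following result.

**Theorem 5.3.** *Let the weights be nonnegative, and let $f=\bar p/\alpha$ and the meshes satisfy (A1) and (A2). Then*
$$
\|\bar u_h-\bar u\|\le c\,\big(\eta_h+h_{\rm bad}^{3/2}+\varepsilon_h+\|\bar p-I_h\bar p\|\big).\tag{20}
$$
*If all weights are positive, then*
$$
\|\bar y_h-\bar y\|+\|\bar p_h-\bar p\|+\|\operatorname{Proj}_{[u_a,u_b]}(\bar p_h/\alpha)-\bar u\|\le c\,\big(h_{\rm bad}^2+\varepsilon_h+\|\bar p-I_h\bar p\|\big).\tag{21}
$$

**Remark 5.4.** If $\mathcal P\supset P_k$ and $\bar p,y_d\in H^{k+1}(\Omega)$, then by (1) the right-hand side of (21) is at most
$$
c\,\big(h_{\rm bad}^2+h^{k+1}+h\|\bar y-I_h\bar y\|_{H^1}\big).
$$
This is the bound of [Rösch and Wachsmuth, 2016, Sections 4 and 5] for the lumped scheme, without their logarithmic factor. It needs no enrichment of the element and also holds for $d=3$. On the other hand, (A2) asks for a gradual transition between the two mesh sizes, which they do not require.

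If $h_T$ is comparable to the largest size allowed by (A2) and $h_T\le h$, then (A1) shows that there are $O(h^{-d}+h_{\rm bad}^{1-d})$ cells. For $d=2$ and $h_{\rm bad}=h^2$, standard cubic elements therefore give the order $h^4$ with $O(h^{-2})$ unknowns, provided that $\bar p,y_d\in H^4(\Omega)$ and $\|\bar y-I_h\bar y\|_{H^1}\le ch^3$.

## 6 Lower bounds for vanishing weights

In this section the weights are nonnegative and $f=\bar p/\alpha$. We show that (21) fails in general if a weight is zero. The first lemma shows that the term $\eta_h$ in (20) is necessary.

**Lemma 6.1.** *Let $v_h=\Pi_hf$. For $i\in Z^+$ we have*
$$
m_i\min\{a_i,0\}^2\le c\,\|v_h-\bar u\|_{L^2(\Omega_i)}^2.\tag{22}
$$
*Moreover, $\eta_h\le c\,(\|\bar u_h-\bar u\|+\varepsilon_h)$.*

*Proof.* On $\Omega_i$ we have $\bar u=u_b$. If $v_h(x_i)>u_a$, then $\nu_i\ge0$. Since $\int\phi_i=0$, this means $m_ia_i\ge(v_h-\bar u,\phi_i)$, and (22) follows. If $v_h(x_i)=u_a$, then $m_i(u_b-u_a)^2\le c\|v_h-\bar u\|^2_{L^2(\Omega_i)}$, and (22) follows from $|a_i|\le c$. The set $Z^-$ is treated in the same way. Summation gives
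$$
\eta_h\le c\,\|v_h-\bar u\|\le c\,\big(\|\bar u_h-\bar u\|+\|\bar p_h-\bar p\|\big)\le c\,\big(\|\bar u_h-\bar u\|+\varepsilon_h\big).\qquad□
$$

Since $\Delta\bar p$ is bounded, $f$ is continuously differentiable in the interior of $\Omega$. We introduce the first moments $b_i=\int_\Omega(x-x_i)\phi_i\,\mathrm dx$.

**Theorem 6.2.** *Let the weights be nonnegative and $\mathcal P\supset P_2$. Let $\delta,c_*>0$, and let $D$ be an open ball with $\bar D\subset\Omega$ and $f\ge u_b+3\delta$ on $D$. Assume that for all small $h$*

(i) *every cell meeting $\{f\ge u_b+\delta\}$ satisfies $h_T\ge c_*h$,*

(ii) *$\sum_{i\in Z_D}|\nabla f(x_i)\cdot b_i|\ge c_*h$, where $Z_D=\{i:\omega_i=0,\ x_i\in D\}$.*

*Then there is $c>0$ such that, for all small $h$,*
$$
\|\bar u_h-\bar u\|\ge ch,\qquad\|\bar y_h-\bar y\|\ge ch^2.
$$

The mesh may be arbitrarily fine at the kinks of $\bar u$.

*Proof.* Let $h$ be small, $v_h=\Pi_hf$ and $\mathcal A=\{f\ge u_b+2\delta\}$. The patches of the nodes in $Z_D$ lie in $\mathcal A$.

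*Step 1: the control.* For $i\in Z_D$ we have $m_ia_i=\nabla f(x_i)\cdot b_i+o(h)\,m_i$, uniformly in $i$. So (ii) gives $\sum_{Z_D}m_i|a_i|\ge c_*h/2$.

Next we show that $\sum_{Z_D}m_ia_i=O(h^2)$. On a cell contained in $D$, the function $\sum_{Z_D}\phi_i$ is permutation invariant with mean zero, and (9) applies. The other cells involved meet $\partial D$ and have total measure $O(h)$. Each contributes $O(h|T|)$, since $f$ is Lipschitz continuous near $\bar D$ and $\int_T\phi_i=0$.

Consequently, $\sum_{Z_D}m_i|\min\{a_i,0\}|\ge ch$. The Cauchy–Schwarz inequality and (22) yield
$$
\eta_h\ge ch,\qquad\|v_h-\bar u\|_{L^2(\mathcal A)}\ge ch.
$$
With Lemma 6.1 and $\varepsilon_h\le ch^2$, the first assertion follows.

*Step 2: the active nodes.* We may assume $\|\bar y_h-\bar y\|\le h^2$. Then $f_h=\bar p_h/\alpha$ satisfies $\|\bar u_h-v_h\|\le\|f_h-f\|\le ch^2$. For $E=\bar u_h-\bar u$, Step 1 and (18) with $\sigma=0$ give
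$$
\|E\|_{L^2(\mathcal A)}\ge ch,\qquad\|E\|=O(h).
$$
Let $\mathcal I$ be the set of nodes whose patch meets $\{f\ge u_b+\delta\}$. On these patches $f\ge u_b+\delta/2$, and $m_i\ge ch^d$ by (i).

We apply (5) with $x^*=x_i$ and the choice (8). Since $\sum_l\theta_l^2m_l\le ch^d$, (7) gives $\xi_i\le ch^{1/2}$ for $i\in\mathcal I$. Passing from $(f,v_h)$ to $(f_h,\bar u_h)$ changes nodal values and multipliers on $\mathcal I$ by at most $ch^{2-d/2}\le ch^{1/2}$. The multipliers $\bar\nu_i=m_i^{-1}(f_h-\bar u_h,\phi_i)\in N(\bar u_h(x_i))$ thus satisfy
$$
|E_i|+|\bar\nu_i-\omega_i(f_i-u_b)|\le ch^{1/2}\qquad\forall i\in\mathcal I.
$$
If $\omega_i>0$, it follows that $\bar\nu_i>0$ and $E_i=0$. If $\omega_i=0$, we still have $\bar u_h(x_i)>u_a$, and hence $E_i\bar\nu_i=0$. In both cases,
$$
E_i\int_\Omega\phi_i=0,\qquad E_i\,(f_h,\phi_i)=E_i\,(E,\phi_i)\qquad\forall i\in\mathcal I.\tag{23}
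$$

*Step 3: a test function that detects the error.* Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,u_b+\delta]$ and $\psi'=1$ on $[u_b+2\delta,\infty)$. On $\{f\ge u_b+\delta\}$ we have $E=\sum_{\mathcal I}E_i\phi_i$. A Taylor expansion of $\psi$ at $f_i$, together with (23) and (7), gives
$$
\begin{aligned}
(E,\psi(f))&=\sum_{i\in\mathcal I}\psi'(f_i)\,E_i\,(f,\phi_i)+O\Big(\max_{\mathcal I}|E_i|\sum_im_io_i^2\Big)\\
&=\sum_{i\in\mathcal I}\psi'(f_i)\,E_i\,(E,\phi_i)+O\big(\|E\|\,\|f-f_h\|+h^{5/2}\big)\\
&=\int_\Omega\psi'(f)\,E^2\,\mathrm dx+O(h^{5/2}).
\end{aligned}
$$
Therefore $(E,\psi(f))\ge ch^2$.

*Step 4: the state.* Since $\nabla f\in L^4(\Omega)^d$, the function $\psi(f)$ belongs to $H^2(\Omega)$. Its normal derivative vanishes. Hence $\psi(f)=S\rho$ for a fixed $\rho\in L^2(\Omega)$, and Step 3 implies $\|SE\|\ge ch^2$. Finally,
$$
SE=(\bar y_h-\bar y)+(S-S_h)E+(S-S_h)\bar u.
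$$
The second term is $O(h^3)$. The third is $o(h^2)$ by (1), because $\mathcal P\supset P_2$ and $H^3(\Omega)$ is dense in $H^2(\Omega)$. □

## 7 Examples

We conclude with the standard elements $P_k$ with equidistant nodes. Their weights are those of the closed Newton–Cotes rules, tabulated for small $k$ by Silvester [1970]. For completeness we determine the signs for all $k$, by adapting the one-dimensional argument of Bernstein [1937].

**Proposition 7.1.** *Let $d\in\{2,3\}$. All weights of $P_k$ are positive if $k=1$ or $(d,k)\in\{(2,3),(2,5)\}$. The smallest weight is zero if $(d,k)\in\{(2,2),(3,3)\}$. In all other cases a weight is negative.*

*Proof.* The case $k=1$ is clear. Write $k=2n+\epsilon$ with $n\ge1$ and $\epsilon\in\{0,1\}$, and put $b=d-1+\epsilon$. The Jacobi polynomial $J(x)={}_2F_1(-n,n+b+2;2;x)$ is orthogonal to all polynomials of lower degree for the weight $x(1-x)^b$ on $(0,1)$. Let $\tau_1<\dots<\tau_n$ be its zeros, and let $q=J/(x-\tau_1)$. The polynomial
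$$
Q(x)=x\,(x-1/k)\,(1-x)^\epsilon q(x)^2
$$
has degree $k$, and $Q(\beta_0)\ge0$ in all nodes. By orthogonality,
$$
\langle Q(\beta_0)\rangle=d\int_0^1Q(x)(1-x)^{d-1}\,\mathrm dx=d\,(\tau_1-1/k)\int_0^1q(x)^2x(1-x)^b\,\mathrm dx.
$$
So $\tau_1<1/k$ forces a negative weight. Newton's identities, applied to the coefficients of $J$, give
$$
\frac1{\tau_1}\ge\frac{\sum_j\tau_j^{-3}}{\sum_j\tau_j^{-2}}=\frac14\Big((n+1)(n+b+1)+\frac{6(b+3)}{n(n+b+2)+2b+6}\Big).
$$
The inequality $(n+1)(n+b+1)\ge4k$ holds for $d=2$, $k\ge10$, and for $d=3$ with $k=2$ or $k\ge6$. This settles these cases. For $(d,k)=(2,8),(2,9),(3,4),(3,5)$ we have $J(0)=1$, while $J(1/k)$ equals $-\frac{59}{2048}$, $-\frac{95}{2187}$, $-\frac1{16}$, $-\frac2{75}$, respectively. Hence $\tau_1<1/k$ here as well.

The remaining cases follow by direct integration. For $d=2$ and $k=4,6,7$, the nodes with barycentric coordinates $(2,2,0)/4$, $(2,2,2)/6$, $(4,2,1)/7$ have the weights $-\frac1{45}$, $-\frac9{140}$, $-\frac{343}{12960}$. The other four elements have the following weights.

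| $(d,k)$ | $(2,2)$ | $(2,3)$ | $(2,5)$ | $(3,3)$ |
|---|---|---|---|---|
| weights | $0,\ \frac13$ | $\frac1{30},\ \frac3{40},\ \frac9{20}$ | $\frac{11}{1008},\ \frac{25}{1008},\ \frac{200}{1008}$ | $\frac1{40},\ 0,\ \frac9{40}$ |

□

**Example 7.2 (Quadratic tetrahedra).** The sum of the four vertex basis functions is $W=2\sum_j\beta_j^2-1$. It satisfies $\langle W\rangle=-\frac15$ and $\langle W^2\rangle=\frac3{35}$. For $t=u_b+\tau$ with $\tau>0$ we claim that
$$
U(t)=u_b-\vartheta W,\qquad\vartheta=\min\{\tfrac73\tau,\ u_b-u_a\}.
$$
Indeed, the six equal edge multipliers sum to $\frac65\tau-\frac27\vartheta>0$. The four equal vertex multipliers sum to $\frac3{35}\vartheta-\frac15\tau\le0$, and they vanish unless the vertex value $u_b-\vartheta$ equals $u_a$. So (3) holds, and
$$
\Phi(t)=u_b+\min\{\tfrac7{15}(t-u_b),\ \tfrac15(u_b-u_a)\},\qquad\sigma(t)^2=\tfrac87(\Phi(t)-u_b)^2.
$$
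The lower bound is symmetric. The range of $\Phi$ is the set of all means of functions in $\hat K$, and $g(\Phi(t))=\frac12(\Phi(t)^2+\sigma(t)^2)$. Hence the limit problem is
$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2+\tfrac{4\alpha}7\big\|\operatorname{dist}(u,[u_a,u_b])\big\|^2\\
\text{s.t.}\quad&u_a-\tfrac15(u_b-u_a)\le u\le u_b+\tfrac15(u_b-u_a).
\end{aligned}
$$
For instance, let $\alpha=1$, $u_b=-u_a=1$ and $y_d\equiv3$. Then $\bar y\equiv1$, whereas $\bar y_h\to\frac{29}{22}$ on every shape regular family of meshes.

**Example 7.3 (Cubic tetrahedra).** Assume that $\{\bar p/\alpha>u_b\}$ is neither empty nor all of $\Omega$. Since $\Omega$ is connected, this set contains a closed ball $\bar D$ on which $\nabla f\ne0$.

The two interior nodes $x_i,x_{i'}$ of an edge with end points $A_0,A_1$ have weight zero and the same patch. On each cell of this patch, $\phi_i-\phi_{i'}=\frac{27}2\beta_0\beta_1(\beta_0-\beta_1)$. Integration gives
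$$
b_i-b_{i'}=\tfrac9{280}\,m_i\,(A_0-A_1).
$$
On a quasi-uniform mesh with small $h$, each cell in $D$ has an edge with $|\nabla f\cdot(A_0-A_1)|\ge ch$. So the assumptions of Theorem 6.2 hold. Together with Theorem 5.1 we obtain, on *every* quasi-uniform family and for small $h$,
$$
\|\bar u_h-\bar u\|\sim h,\qquad\|\bar y_h-\bar y\|\sim h^2.
$$

**Example 7.4 (Quadratic triangles).** Here the vertices have weight zero. Integration gives
$$
b_i=\tfrac1{20}\,m_i\,\big(x_i-\operatorname{centroid}(\Omega_i)\big).
$$
Condition (ii) thus holds if a fixed fraction of the vertices in $D$ is displaced from the patch centroids by order $h$ in the direction of $\pm\nabla f$.

The following meshes have this property for every ball $D$ as in Example 7.3. Divide each triangle of a quasi-uniform mesh into four congruent ones. Split each of the three corner triangles into three at the point with barycentric coordinates $(\frac12,\frac14,\frac14)$, where $\frac12$ belongs to the old vertex. The three new vertices are displaced from their patch centroids by $\frac1{12}$ of the three median vectors of the original triangle. By shape regularity, one of these vectors has a component of order $h$ along $\nabla f$, and (ii) follows.

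Refining these meshes near the kinks affects neither (i) nor (ii), so $\|\bar y_h-\bar y\|\ge ch^2$ persists. With cells of size $h^2$ at the kinks, the lumped scheme has state error $O(h^3)$ under the regularity assumptions of [Rösch and Wachsmuth, 2016, Section 5]. These are met, for instance, on the unit square with $u_b=-u_a=1$, $\bar p=2\alpha\cos(\pi x_1)$, $\bar u=\operatorname{Proj}_{[-1,1]}(\bar p/\alpha)$ and $y_d=S\bar u+\bar p-\Delta\bar p$. On the same meshes and with the same element, mass lumping then gains at least one full order over exact integration.
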